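# The Number of Continuous Laws Needed for Ordering-Flexible Target Convoying

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ordering-flexible convoying, as defined by Hu, Zhou, Wei, Wang and Lv, $N$ robots must bring their centroid to a moving target and stay at least $r$ apart. They may settle in any order, provided that angular neighbors end up closer than the sensing radius $R$. We measure this freedom by the least number of continuous laws that together serve all safe initial configurations. One law is chosen at the start, and each law must converge, uniformly on compact sets, to formations with no robot on the target. A fixed labeled formation is known to need $N+1$ laws. We prove that in the plane, if $R/r$ is not an integer, flexible ordering still needs at least $\lceil N/\lceil R/r\rceil\rceil$ laws, even with memory and global information. Centralized laws attain this number for all large $N$. The formula extends to integer ratios if the spacing must hold however angular ties are broken. In every dimension $n\ge2$, if the ordering condition is replaced by a bound $\rho\ge12N^{1/n}r$ on the formation radius, the number of laws is $\Theta(1+Nr/\rho)$, with absolute constants.

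## 1 Introduction

A team of robots that escorts a vehicle or a vessel has to gather around it without collisions and then travel with it. An *ordering-fixed* design assigns each robot its place in advance [2]. An *ordering-flexible* design lets the places emerge from the motion [3, 4], an idea that has since been carried over to navigation on manifolds [5]. Hu et al. [1] name deadlock as one reason to prefer flexible orderings. Their main theorem asserts that a single feedback, the long-term task execution (LTTE) controller, achieves ordering-flexible convoying from every safe initial configuration.

We ask how much of the obstruction to global convergence flexible ordering can remove, whatever the controller. A natural measure is the least number of continuous laws whose domains of success cover all initial configurations. This is a form of the Schwarz genus [6], which Farber brought into motion planning [7]; related measures for feedback appear in [8, 9]. For a fixed labeled formation it is the Lusternik–Schnirelmann covering number of a configuration space, which equals $N+1$ [10]. We know of no earlier estimate for the flexible task.

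The closest earlier work concerns hard disks in a container. Baryshnikov, Bubenik and Kahle [11] and Alpert [12] showed that cohomology classes are lost when a straight row of disks no longer fits. Our lower bounds combine this idea with the classical cup-product argument. Alpert, Kahle and MacPherson [13] modeled disks in a strip by configurations with few points on each vertical line, and Wawrykow [14] computed the complexity of motion planning within such a strip. The model in [13] motivates our planar construction.

However, the task in [1] has no container. It restricts only the distances between angular neighbors, so spare robots can serve as stepping stones between distant ones. It also prescribes the centroid. A sharp count has to handle both features.

We obtain three results, for laws in the sense of Definition 2.2.

1. In the plane, for noninteger $R/r$, at least $\lceil N/\lceil R/r\rceil\rceil$ laws are necessary. The key is a spiral pattern of $\lceil R/r\rceil+1$ robots that no supply of stepping stones can repair.
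2. This many centralized laws suffice once $N$ exceeds an explicit threshold depending on $R/r$. Thus, as $N\to\infty$, flexible ordering saves a factor $\lceil R/r\rceil$ and no more.
3. In any dimension $n\ge2$, convoying within radius $\rho\ge12N^{1/n}r$, with no ordering condition, takes between $Nr/(\rho+2r)$ and $100+300Nr/\rho$ laws.

Section 2 formulates the problem, Section 3 gives the results, Section 4 applies them to the settings of [1], and Section 5 concludes. The three longer constructions are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $\nu(x)=x/\|x\|$, with $\nu(0)=0$. Rays start at the origin. The *bearing* of a nonzero planar vector is its polar angle. Cohomology has coefficients in $\mathbb Z_2$.

## 2 Problem Formulation

### 2.1 Convoying formations

Consider $N\ge3$ robots $\dot x_i=u_i$ and a target $\dot x_d=v_d$ in $\mathbb R^n$, $n\ge2$. Let $0<r<R$, and put $y_i=x_i-x_d$ and $\operatorname{sep}(y)=\min_{i\ne j}\|y_i-y_j\|$. Define
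$$
\mathcal F=\{y:\ \operatorname{sep}(y)>0,\ y_i\ne0\text{ for all }i\},\qquad
\mathcal X=\{y\in\mathcal F:\ \operatorname{sep}(y)\ge r\}.
$$
The safety objective of [1] says that $y(t)$ stays in $\mathcal X$.

For $n=2$, a permutation $s$ is an *angular ordering* of $y\in\mathcal F$ if the bearings have real representatives with
$$
\theta_{s[1]}\le\dots\le\theta_{s[N]}\le\theta_{s[1]}+2\pi .
$$
It is unique up to cyclic shift unless two robots share a ray. With $s[N+1]=s[1]$, the spacing condition of [1] is
$$
\|y_{s[l+1]}-y_{s[l]}\|<R,\qquad l=1,\dots,N. \tag{1}
$$

**Definition 2.1** (Goal sets). Among the configurations $y\in\mathcal X$ with $\sum_i y_i=0$:

1. $\mathcal G_R$ consists of those for which *some* angular ordering satisfies (1), where $n=2$.
2. $\mathcal G_R^*$ consists of those for which *every* angular ordering satisfies (1), where $n=2$.
3. $\mathcal B_\rho$ consists of those with $\|y_i\|\le\rho$ for all $i$, where $n\ge2$.

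**Remark 2.1.** The first two sets describe the limit formations of [1, Definition 2.2] under the one ordering rule that [1] specifies. They are the most and the least permissive ways to treat ties. Both exclude a robot on the target, whose bearing would be undefined. The set $\mathcal B_\rho$ asks for a compact convoy and involves no ordering rule.

### 2.2 Convoying laws

**Definition 2.2** (Convoying law). A *law* for a goal $\mathcal G\subset\mathcal X$ is a continuous map $\Phi:U\times[0,\infty)\to\mathcal X$, where $U$ is relatively open in $\mathcal X$, with two properties. First, $\Phi(y,0)=y$. Second, for every compact $K\subset U$ there is a compact $A\subset\mathcal G$ with
$$
\lim_{t\to\infty}\ \sup_{y\in K}\operatorname{dist}(\Phi(y,t),A)=0 .
$$
Let $\mathsf m(\mathcal G)$ be the least number of laws for $\mathcal G$ whose domains $U$ cover $\mathcal X$.

**Remark 2.2.** A safe, locally Lipschitz feedback with an asymptotically stable compact set $A\subset\mathcal G$ gives a law on the basin of $A$. The definition also covers time-varying feedback, estimators and higher-order dynamics, provided the trajectories have the stated continuity and convergence. In those cases one fixes the target trajectory and the initial internal states.

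The count concerns designs that choose a law once and then follow it. It does not bound the number of modes of a controller that switches along the way. On a compact connected manifold, two such modes suffice to stabilize a point [15].

**Problem 1.** Determine $\mathsf m(\mathcal G_R)$, $\mathsf m(\mathcal G_R^*)$ and $\mathsf m(\mathcal B_\rho)$.

## 3 Main Results

In all lemmas and proofs we scale lengths so that $r=1$. A *deformation* of $W\subset\mathcal F$ is a continuous map $W\to\mathcal F$ that is homotopic in $\mathcal F$ to the inclusion. We say that $W$ *deforms into* any set containing the image of such a map.

All our lower bounds use the compact family of initial configurations
$$
\mathbb T=\{y:\ \|y_i\|=i\text{ for all }i\}\cong(S^{n-1})^N,
$$
which lies in $\mathcal X$. We first relate laws to deformations.

**Lemma 3.1.** *Let $\mathcal G\subset\mathcal X$.*

*(a) If $\mathsf m(\mathcal G)\le m$, there is a compact $A\subset\mathcal G$ such that, for every neighborhood $O$ of $A$, the set $\mathbb T$ is covered by $m$ relatively open sets that deform into $O\cap\mathcal X$.*

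*(b) If $\mathcal X$ is covered by $m$ relatively open sets that deform into $\mathcal G$, then $\mathsf m(\mathcal G)\le m$.*

*Proof.* (a) Given laws $\Phi_k$ with domains $U_k$, choose an open cover $W_1,\dots,W_m$ of $\mathbb T$ with $\overline{W_k}\subset U_k$. Let $A$ be the union of the compact sets that Definition 2.2 assigns to the $\overline{W_k}$. Use the deformations $\Phi_k(\cdot,T)$ with $T$ large.

(b) Multiply each configuration $z$ along each homotopy by $\max\{1,1/\operatorname{sep}(z)\}$. The new homotopy stays in $\mathcal X$ and has the same ends. Keep it constant after it ends. ∎

The next lemma forces some robots to line up. We say that consecutive labels $i,\dots,j$ are *in file* in $z\in\mathcal F$ if $z_i,\dots,z_j$ lie on one ray with increasing norms. Equivalently, $\nu(z_l)=\nu(z_{l+1}-z_l)$ for $i\le l<j$, so the condition is closed in $\mathcal F$.

**Lemma 3.2.** *Let $W_1,\dots,W_m$ be an open cover of $\mathbb T$, let $\Psi_k$ be a deformation of $W_k$, and let $q\ge1$ be an integer.*

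*(a) If $mq<N$, then for some $k$ and some $y\in W_k$ the labels $(k-1)q+1,\dots,kq+1$ are in file in $\Psi_k(y)$.*

*(b) If $mq\le N$ and $e$ is a unit vector, then for some $k$ and some $y\in W_k$ the labels $(k-1)q+1,\dots,kq$ are in file in $\Psi_k(y)$, on the ray through $e$.*

*Proof.* We use the following standard fact [16]. If finitely many open sets $V_i$ cover a space and cohomology classes $\alpha_i$ satisfy $\alpha_i|_{V_i}=0$, then $\prod_i\alpha_i=0$.

We have $H^*(\mathbb T)=\mathbb Z_2[a_1,\dots,a_N]/(a_1^2,\dots,a_N^2)$, where $a_i$ is the pullback of the generator of $H^{n-1}(S^{n-1})$ by $\nu(y_i)$. Write $z=\Psi_k(y)$. On $W_k$, the map $\nu(z_i)$ pulls the generator back to $a_i$. The map $\nu(z_{i+1}-z_i)$ pulls it back to $a_{i+1}$, because $y_{i+1}-\tau y_i\ne0$ on $\mathbb T$ for $0\le\tau\le1$.

(a) For $(k-1)q<i\le kq$, let
$$
V_i=\{y\in W_k:\ \nu(z_i)\ne\nu(z_{i+1}-z_i)\}.
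$$
If the claim fails, these open sets cover $\mathbb T$. When two maps to a sphere never agree, each is homotopic to the negative of the other. The antipodal map acts trivially modulo 2, so $a_i+a_{i+1}$ vanishes on $V_i$. Hence $\prod_{i=1}^{mq}(a_i+a_{i+1})=0$. But the monomial $a_1\cdots a_{mq}$ occurs exactly once in this product, a contradiction.

(b) For $(k-1)q<i\le kq$, define $V_i\subset W_k$ by $\nu(z_i)\ne e$ if $i=(k-1)q+1$, and by $\nu(z_i-z_{i-1})\ne e$ otherwise. A map to a sphere that omits a point is null-homotopic, so $a_i$ vanishes on $V_i$. If the claim fails, the $V_i$ cover $\mathbb T$, contradicting $a_1\cdots a_{mq}\ne0$. ∎

A long file cannot occur in $\mathcal G_R^*$. It can occur in $\mathcal G_R$, since the ordering may run along it. We now show that a particular small perturbation of a long file cannot occur in $\mathcal G_R$, wherever the remaining robots are.

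Say that robots $b_0,\dots,b_q$ are in *spiral order* if their norms are distinct and, among them, $b_0$ has the smallest norm, $b_1$ the largest, $b_2$ the second smallest, $b_3$ the second largest, and so on.

**Lemma 3.3.** *Let $n=2$, let $q>R$ be an integer, and let $M\ge1$ and $\varepsilon>0$ satisfy $q(1-Mq\varepsilon)\ge R$. Then no $y\in\mathcal G_R$ with $\max_i\|y_i\|\le M$ contains robots $b_0,\dots,b_q$ in spiral order with bearings $\theta,\theta+\varepsilon,\dots,\theta+q\varepsilon$.*

*Proof.* Suppose that it does. Take an angular ordering satisfying (1), and list the robots met from $b_0$ to $b_q$ in this cyclic order. The list contains $b_0,\dots,b_q$ in that order and lies in a sector of angle $q\varepsilon$. Since the robots are at least $1$ apart, any two listed robots have norms differing by at least $1-Mq\varepsilon>0$.

Rank the listed robots by norm. A rank difference of $q$ or more implies a distance of at least $q(1-Mq\varepsilon)\ge R$. Hence successive entries of the list differ in rank by at most $q-1$.

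For an integer $c$, consider the window of $q-1$ ranks $\{c+1,\dots,c+q-1\}$. Let $n_-(c)$ and $n_+(c)$ count the robots $b_j$ ranked below and above the window. As $c$ increases, $n_--n_+$ rises from $-(q+1)$ to $q+1$ in steps of at most 2. We can therefore choose $c$ with $n_--n_+\in\{0,1\}$. Put $d=n_-+n_+$.

By the spiral order, the $b_j$ outside the window are exactly $b_0,\dots,b_{d-1}$, and they lie alternately below and above it. The list cannot jump over the window. So it has an entry in the window between $b_{j-1}$ and $b_j$ for each $1\le j\le d-1$. The later entries $b_d,\dots,b_q$ also lie in the window. The window therefore holds at least $(d-1)+(q+1-d)=q$ distinct ranks, a contradiction. ∎

We turn to the upper bounds. The domains of the laws come from $m$ small perturbations of the initial configuration, chosen so that they cannot all produce many ties.

**Lemma 3.4.** *Let $I$ be a nonempty finite set of nonnegative integers, and let $\theta_i$, $i\in I$, all lie in $\mathbb R$ or all lie in $\mathbb R/2\pi\mathbb Z$. For $0<\varepsilon\le1$ and $k=1,\dots,m$, put*
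$$
c_{ik}=2^{-im-k},\qquad D_k=|I|-\#\{\theta_i+\varepsilon c_{ik}:\ i\in I\}.
$$
*Then $\sum_kD_k\le|I|-1$.*

*Proof.* Form a bipartite graph. On one side put a vertex with value $\theta_i$ for each $i$. On the other side put, for each $k$, one vertex for each distinct value $\theta_i+\varepsilon c_{ik}$. Each pair $(i,k)$ gives an edge, along which the value changes by $\varepsilon c_{ik}$.

Around a cycle, the total change would be $\varepsilon$ times a signed sum of distinct negative powers of 2. This is nonzero and has absolute value less than 1, so it cannot vanish even modulo $2\pi$. The graph is therefore a forest. It has $m|I|$ edges and $(m+1)|I|-\sum_kD_k$ vertices, which gives the claim. ∎

The next three lemmas deform configurations with few ties into the goal sets.

**Lemma 3.5.** *Let $n=2$, $q=\lceil R\rceil$, $\eta=R-q+1$ and $N\ge250q^2/\eta$. Then the open set*
$$
\mathcal E=\{z\in\mathcal F:\ z\text{ has at least }N-q+1\text{ distinct bearings}\}
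$$
*deforms into $\mathcal G_R^*$. Each final formation has the target in the interior of its convex hull.*

*Proof.* See Appendix A. ∎

For $p\in\mathcal X$, let $\mathcal P_\ell(p)$ be the set of $z\in\mathcal F$ with $z_i=p_i$ for all but at most $\ell$ labels.

**Lemma 3.6.** *Let $p\in\mathcal X$, $m\ge3$ and $\ell=2\lfloor N/m\rfloor$. Then $\mathcal X$ is covered by $m$ relatively open sets that deform into $\mathcal P_\ell(p)$.*

*Proof.* See Appendix B. ∎

**Lemma 3.7.** *If $\rho\ge12N^{1/n}$ and $\ell\le\min\{N,\rho/3\}/50$, then there is $p\in\mathcal X$ such that $\mathcal P_\ell(p)$ deforms into $\mathcal B_\rho$.*

*Proof.* See Appendix C. ∎

**Theorem 3.1** (Planar convoying). *Let $n=2$, $q=\lceil R/r\rceil$ and $\eta=R/r-q+1\in(0,1]$. For every $N\ge3$,*
$$
\mathsf m(\mathcal G_R)\ge\left\lceil\frac{N}{\lfloor R/r\rfloor+1}\right\rceil,\qquad
\mathsf m(\mathcal G_R^*)\ge\left\lceil\frac Nq\right\rceil .
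$$
*If $N\ge250q^2/\eta$, then $\mathsf m(\mathcal G_R)\le\mathsf m(\mathcal G_R^*)=\lceil N/q\rceil$. In particular, for such $N$ and noninteger $R/r$,*
$$
\mathsf m(\mathcal G_R)=\mathsf m(\mathcal G_R^*)=\left\lceil\frac{N}{\lceil R/r\rceil}\right\rceil .
$$

*Proof.* *Lower bound for $\mathcal G_R^*$.* In $\mathcal X$, the two ends of a file of $q+1$ robots are at least $q\ge R$ apart. They are also consecutive in some angular ordering. Thus the open set $O$ of configurations in $\mathcal F$ with no such file contains $\mathcal G_R^*$. Lemmas 3.1(a) and 3.2(a) give $q\,\mathsf m(\mathcal G_R^*)\ge N$.

*Lower bound for $\mathcal G_R$.* Put $q'=\lfloor R\rfloor+1>R$. Suppose that $m$ laws suffice and $mq'<N$. Take $A$ from Lemma 3.1(a), and let $M>1$ exceed the norm of every robot in every configuration of $A$. Choose $\varepsilon>0$ with
$$
Mq'\varepsilon<\tfrac12,\qquad q'(1-Mq'\varepsilon)\ge R .
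$$
Enumerate the block $B_k=\{(k-1)q'+1,\dots,kq'+1\}$ as $b_0,\dots,b_{q'}$, taking alternately the smallest and the largest remaining label. Let $Q_k$ rotate robot $b_j$ about the origin through the angle $-j\varepsilon$, for each $j$, and fix the other robots.

If $B_k$ is in file in $Q_ky$, then $y$ contains the pattern of Lemma 3.3. Hence $A$ lies in the open set
$$
O=\{y:\ \max_i\|y_i\|<M,\text{ and for all }k,\ Q_ky\in\mathcal F\text{ and }B_k\text{ is not in file in }Q_ky\}.
$$
Cover $\mathbb T$ by open sets $W_1,\dots,W_m$ with deformations $\Psi_k$ into $O\cap\mathcal X$. On $O\cap\mathcal X$, performing the rotations of $Q_k$ gradually moves each robot by less than $1/2$, so the motion stays in $\mathcal F$. Thus each $Q_k\Psi_k$ is a deformation under which $B_k$ is never in file. This contradicts Lemma 3.2(a).

*Upper bound.* Let $m=\lceil N/q\rceil$ and $\varepsilon(y)=1/(2+2\max_i\|y_i\|)$. Let $S_k$ rotate each robot $i$ through the angle $\varepsilon(y)c_{ik}$. Every robot moves by less than $1/2$, so $S_k$ is a deformation of $\mathcal X$.

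Apply Lemma 3.4 to the bearings of $y$. Since $\sum_kD_k\le N-1<mq$, some $D_k$ is at most $q-1$, which means that $S_k(y)\in\mathcal E$. The open sets $S_k^{-1}(\mathcal E)$ therefore cover $\mathcal X$. By Lemma 3.5 they deform into $\mathcal G_R^*\subset\mathcal G_R$, and Lemma 3.1(b) applies. ∎

**Theorem 3.2** (Compact convoying). *For all $n\ge2$, $N\ge3$ and $\rho\ge12N^{1/n}r$,*
$$
\frac{Nr}{\rho+2r}<\mathsf m(\mathcal B_\rho)\le100+\frac{300Nr}{\rho}.
$$

*Proof.* Put $q=\lfloor\rho\rfloor+2$. In $\mathcal X$, the last robot of a file of $q$ robots has norm greater than $q-1>\rho$. Apply Lemma 3.1(a) with $O=\{y:\max_i\|y_i\|<q-1\}$. Lemma 3.2(b) then gives $q\,\mathsf m(\mathcal B_\rho)>N$, which implies the lower bound.

For the upper bound, take $m=\lceil100\max\{1,3N/\rho\}\rceil\le100+300N/\rho$. Then $2\lfloor N/m\rfloor\le\min\{N,\rho/3\}/50$. Lemmas 3.6, 3.7 and 3.1(b) complete the proof. ∎

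**Remark 3.1** (Fixed formations). The lemmas recover the known value $\mathsf m(\{p\})=N+1$ for $p\in\mathcal X$ [10]. For the lower bound, use Lemma 3.2(b) with $q=1$ and a ray missing every $p_i$. For the upper bound, use Lemma 3.6 with $m=N+1$.

**Remark 3.2** (Implementation). The constructed homotopies are Lipschitz in time, locally uniformly in the initial configuration. They can therefore be slowed, by a factor continuous in that configuration, until all relative speeds are below any given positive number. If $v_d$ is known and $\sup_t\|v_d\|_\infty<\zeta$, the input $u_i=v_d+\dot y_i$ then meets the bound $\|u_i\|_\infty\le\zeta$ of [1].

The relative motion stops in finite time, so the velocity-matching objective of [1] also holds. These laws are centralized, and they use the stored initial configuration and a clock.

**Remark 3.3** (Consequence for LTTE). Let $n=2$ and $N>\lfloor R/r\rfloor+1$. No controller whose safe trajectories depend continuously on the initial positions can converge uniformly on $\mathbb T$ to a compact subset of $\mathcal G_R$. So [1, Theorem 3.1] cannot hold in this uniform sense, for LTTE or for any continuous redesign of it. Our results do not exclude discontinuous controllers or nonuniform convergence.

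## 4 Worked Examples

### 4.1 The 2D setting

The experiments in [1] use $r=1.5$ and $R=4$, so $q=3$ and $\eta=2/3$. Theorem 3.1 gives $\mathsf m(\mathcal G_R)\ge\lceil N/3\rceil$ for all $N\ge3$, with equality for $N\ge3375$. For example, thirty robots need at least 10 laws, against 31 for a fixed formation.

To see Lemma 3.3 at work, place five robots nearly on one ray and rank them by distance from the target. Angular neighbors can differ in rank by at most 2. Suppose ranks $1,5,2,4$ must be met in this order, with rank 3 as a spare. The passage from 1 to 5 uses up the spare. The passage from 5 to 2 is then impossible, because 4 must come later.

### 4.2 The 3D setting

For $n=3$ and $\rho=12N^{1/3}r$, which is within a constant factor of the smallest radius that can hold the team, Theorem 3.2 gives
$$
\frac{N}{12N^{1/3}+2}<\mathsf m(\mathcal B_\rho)\le100+25N^{2/3}.
$$
More generally, a bounded number of laws can serve growing teams only if the allowed radius grows linearly in $N$.

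The 3D ordering rule is left open in [1]. One candidate orders the robots by azimuth about a fixed axis through the target, which requires the limit formation to avoid that axis. Lemma 3.2(b), with $q=1$ and $e$ on the axis, then forces at least $N+1$ laws. Under this rule, flexible ordering saves nothing.

## 5 Conclusion

For large planar teams and noninteger $R/r$, ordering-flexible convoying needs exactly $\lceil N/\lceil R/r\rceil\rceil$ continuous, locally uniformly convergent laws. In any dimension $n\ge2$, convoying within radius $\rho\ge12N^{1/n}r$ needs $\Theta(1+Nr/\rho)$ such laws. We have not determined the exact count for small teams, or for integer $R/r$ under the permissive treatment of ties. It is also open whether laws using only local sensing can attain these counts.

## 6 Appendix

### 6.1 Appendix A

*Proof of Lemma 3.5.* We respace the bearings, assign each robot a radial offset, and place the robots near a large circle. Note that $q\ge2$, since $R>1$.

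**Step 1: bearings.** Let $z\in\mathcal E$ have an angular ordering $s$, with successive angular gaps $\gamma_1,\dots,\gamma_N\ge0$ summing to $2\pi$. The cyclic sequence of gaps does not depend on $s$, and at most $q-1$ gaps vanish.

For fixed $s$, the set of $z\in\mathcal E$ admitting $s$ is closed in $\mathcal E$, and the gaps are continuous on it. This has two consequences. Continuous formulas that do not depend on the choice of $s$ define continuous functions on $\mathcal E$. Also, every angular ordering of a configuration sufficiently near $z$ is an angular ordering of $z$.

Let $\gamma_{(q)}>0$ be the $q$-th smallest gap, and put
$$
\mu=\frac12\min\left\{\gamma_{(q)},\ \frac{\operatorname{sep}(z)}{q\max_i\|z_i\|}\right\}.
$$
Call a gap *short* if $\gamma_l\le\mu$. There are at most $q-1$ short gaps. A *cluster* is a maximal run of robots joined by short gaps, possibly a single robot. A cluster has at most $q$ members, and their norms differ pairwise by at least $\operatorname{sep}(z)/2$.

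Set $g_l=\min\{1,\gamma_l/\mu\}$, with one exception. If $q=2$ and gap $l$ is short, set
$$
g_{l-1}=g_{l+1}=\tfrac12\sqrt{3+g_l^2}.
$$
This preserves continuity, because the right side equals 1 when $g_l=1$. In all cases $0\le g_l\le1$, and $g_l=0$ exactly when $\gamma_l=0$. Moreover $\Delta:=\sum_l(1-g_l)\le q$.

Put $L=(N-\Delta)/(2\pi)$ and $\kappa=q/L$. The hypothesis on $N$ gives $N-q\ge249.5\,q^2/\eta$, and hence
$$
\kappa<\frac{\eta}{39q}. \tag{2}
$$
Define $\delta_i$ by
$$
\delta_{s[l+1]}-\delta_{s[l]}=g_l/L-\gamma_l,\qquad\sum_i\delta_i=0 .
$$
These equations are consistent because $\sum_l g_l/L=2\pi$. Robots on one ray get equal $\delta_i$, so the solution does not depend on $s$.

The new bearings $\theta_i+\delta_i$ have gaps $g_l/L$. Let $e_i$ be the corresponding unit vectors, and let $\sigma_{ij}$ be $L$ times the angle between $e_i$ and $e_j$.

**Step 2: radial offsets.** We construct continuous functions $h_i$ on $\mathcal E$ such that, with $d_{ij}=\sqrt{\sigma_{ij}^2+(h_i-h_j)^2}$:

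- (H1) $|h_i|\le q$, and on each ray $h_i$ increases strictly with $\|z_i\|$.
- (H2) $d_{ij}\ge1$ for all $i\ne j$.
- (H3) $d_{ij}\le R-\eta/2$ whenever $i,j$ are consecutive in some angular ordering.

Observe that $R-\eta/2>q-1$.

*Case $q=2$.* If there is a short gap $l$, give its outer robot the offset $\frac12\sqrt{1-g_l^2}$ and its inner robot the opposite offset. All other offsets are zero. This is continuous and satisfies (H1).

Consecutive robots have $d_{ij}=1$, because $g_l^2+(1-g_l^2)=1$ and $\frac14(3+g_l^2)+\frac14(1-g_l^2)=1$. The second identity also gives $d_{ij}\ge1$ when the shorter arc from $i$ to $j$ consists of gap $l$ and one adjacent gap. For every other nonconsecutive pair, that arc contains two gaps with $g\ge\sqrt3/2$. Thus (H2) and (H3) hold.

*Case $q\ge3$.* Put $\omega_{ij}=\sqrt{\max\{0,1-\sigma_{ij}^2\}}$. Let $K(z)$ be the convex set of $h\in\mathbb R^N$ satisfying:

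- (i) $|h_i|<q$ for all $i$.
- (ii) $h_j-h_i>\omega_{ij}$ whenever $i,j$ share a cluster and $\|z_i\|<\|z_j\|$.
- (iii) $d_{ij}<R-\eta/2$ whenever $i,j$ are consecutive in some angular ordering.

Robots in different clusters have $\sigma_{ij}\ge1$, so every $h\in K(z)$ satisfies (H1)–(H3).

We show that $K(z)$ is nonempty. A *chain* in a cluster $C$ is a sequence of its members with increasing norms. Its weight is the sum of the $\omega_{ij}$ over its steps. Let $\lambda_j\in[0,|C|-1]$ be the largest weight of a chain ending at $j$, and put
$$
h_j=\lambda_j-\tfrac12(|C|-1).
$$
Then (i) holds. Extending a chain by one step shows that (ii) holds with $\ge$. To check (iii), let $i,j$ be consecutive.

If they lie in different clusters $C$ and $C'$, then $(|C|-1)+(|C'|-1)\le q-1$. Hence $|h_i-h_j|\le(q-1)/2$ and $d_{ij}\le1+(q-1)/2\le q-1$.

If they lie in one cluster, let $g=\sigma_{ij}\le1$. A chain with at most $q-2$ steps has weight at most $q-2$. A chain with $q-1$ steps visits the whole cluster, so one of its steps crosses the gap between $i$ and $j$. That step has $\sigma\ge g$ and therefore weight at most $\sqrt{1-g^2}$. Thus $|h_i-h_j|\le q-2+\sqrt{1-g^2}$, and the triangle inequality gives $d_{ij}\le(q-2)+1=q-1$.

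So (iii) holds. Adding a small positive multiple of $\|z_j\|$ to each $h_j$ makes (ii) strict and preserves (i) and (iii). Hence $K(z)\ne\emptyset$.

Under a small change of $z$, clusters can only split, the order of norms within a cluster persists, and no new angular ordering appears. Each $h\in K(z)$ therefore lies in $K(z')$ for all $z'$ near $z$. By convexity, a partition of unity glues these locally constant choices into a continuous $h(z)\in K(z)$.

**Step 3: centering.** Let $\Delta_l=\sum_{j\le l}(1-g_j)\in[0,\Delta]$. The counterclockwise angle from $e_{s[1]}$ to $e_{s[l+1]}$ is $(l-\Delta_l)/L$, and
$$
\left|\frac{l-\Delta_l}{L}-\frac{2\pi l}{N}\right|=\frac{|l\Delta/N-\Delta_l|}{L}\le\kappa .
$$
Comparison with the vertices of a regular $N$-gon gives
$$
\Big\|\sum_ie_i\Big\|\le N\kappa,\qquad\sum_ie_ie_i^{\mathsf T}\succeq N\big(\tfrac12-\kappa\big)I\succeq\tfrac N4I .
$$
Define
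$$
b=-\Big(\sum_ie_ie_i^{\mathsf T}\Big)^{-1}\sum_i(L+h_i)e_i,\qquad
\xi_i=L+h_i+b^{\mathsf T}e_i,\qquad w_i=\xi_ie_i .
$$
Then $\sum_iw_i=0$. Since $\|\sum_i(L+h_i)e_i\|\le2Nq$, we have $\|b\|\le8q$ and $|\xi_i/L-1|\le9\kappa$.

**Step 4: distances.** The distance $\|w_i-w_j\|$ is the norm of the planar vector
$$
\Big(2\sqrt{\xi_i\xi_j}\,\sin\frac{\sigma_{ij}}{2L},\ \ \xi_i-\xi_j\Big).
$$
Its second entry differs from $h_i-h_j$ by at most $8\kappa\sigma_{ij}$. If $\sigma_{ij}\le2$, its first entry differs from $\sigma_{ij}$ by at most $10\kappa\sigma_{ij}$, because $\sin x\ge(1-\kappa)x$ for $0\le x\le1/L$. Consequently
$$
\big|\,\|w_i-w_j\|-d_{ij}\big|\le13\kappa\sigma_{ij}\le13\kappa d_{ij}\qquad\text{if }\sigma_{ij}\le2. \tag{3}
$$
If $\sigma_{ij}>2$, the first entry alone is at least $2(1-10\kappa)\ge1$.

Put $\hat w=w/(1-13\kappa)$. By (H2) and these estimates, $\operatorname{sep}(\hat w)\ge1$. Consecutive robots have $\sigma_{ij}\le1$, so (H3) and (3) give
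$$
\|\hat w_i-\hat w_j\|\le\frac{R-\eta/2+13\kappa}{1-13\kappa}<R .
$$
The last inequality is equivalent to $13\kappa(1+R)<\eta/2$, which follows from (2) and $1+R\le3q/2$.

**Step 5: the motion.** For $0\le\tau\le1$, give robot $i$ the bearing $\theta_i+\tau\delta_i$ and the norm $(1-\tau)\|z_i\|+\tau\|\hat w_i\|$. Positive gaps stay positive and zero gaps stay zero. Robots on one ray keep their radial order, by (H1).

The motion therefore stays in $\mathcal F$, and $\hat w$ has the same angular orderings as $z$. Hence $\hat w\in\mathcal G_R^*$. The vectors $\hat w_i$ span the plane and sum to zero, so the origin is interior to their convex hull. ∎

### 6.2 Appendix B

*Proof of Lemma 3.6.* Choose orthogonal coordinates in which the last coordinates $t_1,\dots,t_N$ of $p_1,\dots,p_N$ are distinct and nonzero. Regard the target as a point with label 0 at the origin. Since $m\ge3$, we have $\ell<N$.

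For $y\in\mathcal X$, let $\varepsilon=\min\{1,\|y_1\|,\dots,\|y_N\|\}$. For each $k=1,\dots,m$, shift robot $i$ along the first axis by $\varepsilon(c_{ik}-c_{0k})$, and call the result $z$. Each shift has length less than $\varepsilon/2$, so this is a deformation of $\mathcal X$.

Let $\beta_i$ be the distance from the first coordinate of $z_i$ to the nearest first coordinate of another robot or of the target. Let $\mu$ be the $(\ell+1)$-th smallest of $\beta_1,\dots,\beta_N$, and let $U_k$ be the open set of $y$ for which $\mu>0$.

Apply Lemma 3.4 to the first coordinates, with $I=\{0,\dots,N\}$. Some $k$ has $D_k\le\lfloor N/m\rfloor$. For this $k$, at most $2D_k\le\ell$ robots have $\beta_i=0$. Hence the $U_k$ cover $\mathcal X$.

On $U_k$, move the last coordinate of each robot $i$ the fraction $\min\{1,\beta_i/\mu\}$ of the way to $t_i$. A robot moves only if its first coordinate is unshared, so the motion stays in $\mathcal F$. Call the result $z$ again. At least $N-\ell$ robots now have their prescribed last coordinate.

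Write points as $(x',t)\in\mathbb R^{n-1}\times\mathbb R$. Let $f:\mathbb R\to\mathbb R^{n-1}$ be the piecewise linear interpolant of $f(0)=0$ and $f(t_i)=p_i'-z_i'$, constant beyond the extreme nodes. The maps
$$
(x',t)\mapsto(x'+\tau f(t),\,t),\qquad0\le\tau\le1,
$$
are homeomorphisms that fix the origin and depend continuously on $y$. Applying them to all robots carries each robot $i$ with last coordinate $t_i$ to $p_i$. The result lies in $\mathcal P_\ell(p)$. ∎

### 6.3 Appendix C

*Proof of Lemma 3.7.* Put $P=\rho/3\ge4N^{1/n}$.

**Step 1: the sites.** We choose $p_1,\dots,p_N$ in the shell $P/2\le\|x\|\le P$, at mutual distances at least 2 and with sum zero. If $N$ is odd, begin with an equilateral triangle of circumradius $P$ centered at the origin. Then add pairs $\pm x$, with $x$ in the shell and at distance at least 2 from all earlier sites and their negatives. Such an $x$ exists by comparison of volumes, since $2N\cdot2^n<(1-2^{-n})P^n$.

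**Step 2: gathering.** Given a configuration in $\mathcal P_\ell(p)$, move each robot of norm $t>P$ radially, by linear interpolation, to norm $2P-P^2/t$. At every instant the map on norms is strictly increasing and fixes $[0,P]$. We obtain $z\in\mathcal P_\ell(p)$ with all $\|z_i\|\le2P$.

**Step 3: separating.** Define
$$
\alpha_j=\min\{2,\|z_j-p_j\|\},\qquad f(x)=\sum_j\alpha_j\,\nu(x-z_j).
$$
At most $\ell$ weights are nonzero, so $\|f\|\le2\ell$. The values $f(0)$ and $f(z_i)$ depend continuously on $z\in\mathcal F$.

By the Cauchy–Schwarz inequality, $(\nu(x)-\nu(x'))^{\mathsf T}(x-x')\ge0$ for all $x,x'$. The same monotonicity holds for $f$. Hence the motion $z_i+\tau(f(z_i)-f(0))$, $0\le\tau\le1$, never brings two robots, or a robot and the target, closer than they were at its start.

Let $w$ be its end. Project $w_i-w_j$ onto $\nu(z_i-z_j)$. The terms $i$ and $j$ of $f$ contribute $\alpha_i$ and $\alpha_j$, and all other terms contribute nonnegatively. Thus
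$$
\|w_i-w_j\|\ge\|z_i-z_j\|+\alpha_i+\alpha_j\ge2 .
$$
The last inequality is immediate if one of the two weights equals 2. Otherwise the middle expression is at least $\|p_i-p_j\|\ge2$.

Each robot has moved by at most $4\ell\le0.08P$. Therefore
$$
\|w_i\|\le2.08P,\qquad\sum_i\|w_i-p_i\|\le3P\ell+4\ell N\le0.14NP .
$$

**Step 4: centering.** The last estimate gives $\|\sum_iw_i\|\le0.14NP$ and $\sum_i\|w_i\|\ge0.36NP$. So the vector $b=\sum_iw_i/\sum_i\|w_i\|$ has norm less than $0.4$.

Apply the maps $x\mapsto x-\tau\|x\|b$ for $0\le\tau\le1$. They fix the origin and multiply distances by factors between $0.6$ and $1.4$. At $\tau=1$ the positions sum to zero, are at least $1.2$ apart, and have norms at most $1.4\cdot2.08P<\rho$. The final configuration lies in $\mathcal B_\rho$. ∎
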